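\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bTheta}{\boldsymbol{\Theta}}
\newcommand{\PM}{\Pi_{\mathbf{M}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Estimation of Low-Dimensional Latent Structure in Count Data\\ with an Unknown Dispersion for Every Variable}
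\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a latent linear space of dimension $r$ from a $k\times n$ matrix of counts, with $n$ fixed and $k\to\infty$. Chen and Storey solved this problem when the variance is a known quadratic function of the mean, and left unknown dispersion open. We treat negative binomial data in which every variable has its own unknown dispersion and every entry has its own unknown probability of being replaced by zero. Second moments then fail to determine the space. We show that one minimum distance estimator nevertheless recovers the space and its dimension for every $r<n$, and attains the optimal rate $k^{-1/2}$ for every space with $r\le n-2$, uniformly over the parameters of the variables. Only bounded parameters and a signal of full rank are assumed; there is no incoherence or genericity condition. The bound $n-2$ cannot be raised in general: for almost every choice of the known column weights, no estimator attains this rate at a generic hyperplane. The proof eliminates the dispersion in an algebra of differential operators and shows that the resulting estimating equations detect every perturbation of the space.
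\end{abstract}

\section{Introduction}

Sequencing experiments record counts on many variables in a few samples, and their systematic variation is often attributed to a small number of unobserved factors. Let $\Y_{k\times n}=(y_{ij})$ hold such counts, with one row for each variable. \citet{CS} modeled the matrix $\bTheta=(\theta_{ij})$ of their means as
\begin{equation}\label{eq:model}
\bTheta=\bPhi_{k\times r}\M_{r\times n},
\end{equation}
where $\M$ contains the latent variables and $\bPhi$ their coefficients. Their target was the row space $\PM$ of $\M$, with $n$ fixed and $k\to\infty$. They proved that a diagonal correction of $k^{-1}\Y^T\Y$ gives consistent estimates of $\PM$ and $r$ when the variance is a known quadratic function of the mean. Their paper ends with the problem of an unknown dispersion, which it leaves open even when all variables share one value.

In applications the dispersion is neither known nor shared. The standard noise model for RNA-seq is negative binomial with one dispersion for each gene \citep{edgeR,DESeq2}, and excess zeros are sometimes added for single cells \citep{Risso}. We therefore combine \eqref{eq:model} with
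\begin{equation}\label{eq:noise}
y_{ij}\sim(1-\pi_{ij})\,\delta_0+\pi_{ij}\,\mathsf{NegBin}\bigl(\text{mean }\theta_{ij},\ \text{variance }\theta_{ij}+\psi_i\theta_{ij}^2/\gamma_j\bigr).
\end{equation}
All the dispersions $\psi_i\ge0$ and probabilities $\pi_{ij}$ are unknown, and $\psi_i=0$ is the Poisson case. The $\gamma_j>0$ are known column weights, as in a generalized linear model. They equal $1$ in the usual model and can account for samples that pool different amounts of material. Each $\psi_i$ is seen through only $n$ counts, which also carry $r$ unknown coefficients, so this is an incidental parameter problem \citep{NS}. With excess zeros, $\E[\Y]$ need not even have low rank.

For Normal data a separate variance in each row is harmless, because it adds a multiple of the identity to the expected Gram matrix \citep{Leek}. For counts it adds an unknown diagonal matrix. Methods that remove an unknown diagonal must restrict $\M$. Factor analysis identifies a generic $\M$ when $(n-r)^2>n+r$ \citep{BtB}, and the guarantees for minimum trace factor analysis and heteroskedastic PCA require incoherence \citep{SCPW,ZCW,ZC}. The theory of variance equalization takes both dimensions of $\Y$ to be large \citep{LZK,BRINE}. Appendix~\ref{app:related} gives further comparisons and the sources of the ideas we use.

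We show that no such restriction is needed under \eqref{eq:noise}. In Section~\ref{sec:consistent} we construct an estimator that recovers $\PM$ and $r$ almost surely for every $r<n$. Our main result, in Section~\ref{sec:rate}, is that its error has order $k^{-1/2}$ for every $\M$ with $r\le n-2$, uniformly over $\bPhi$, the $\psi_i$ and the $\pi_{ij}$. This is the best order possible even when the dispersions are known. Section~\ref{sec:hyper} shows that the same statement is false for $r=n-1$. We close with a discussion in Section~\ref{sec:disc}, and all proofs are in Appendix~\ref{app:proofs}.

\section{Consistently Estimating the Latent Linear Space with Unknown Dispersions}\label{sec:consistent}

We make no attempt to estimate individual dispersions. The strategy has three steps:
\begin{itemize}
\item express the factorial moments of $\Y$ as integrals against one measure on the row parameters;
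\item show that these moments determine the measure when the means lie in a proper subspace;
\item find a subspace of least dimension carrying a measure that fits the sample moments.
\end{itemize}

\subsection{Model Assumptions}

Write $\R_+=(0,\infty)$, $\N=\{1,2,\dots\}$ and $\N_0=\N\cup\{0\}$. The coordinate vectors are $\e_j$, their sum is $\one$, and $|t|=\sum_jt_j$ for a multi-index $t$. We use the Frobenius norm and set $\dist(V,V')=\|P_V-P_{V'}\|$, where $P_V$ is the orthogonal projection onto $V$. The letter $C$ stands for finite constants. All parameters are deterministic and may change with $k$. Fix $n\ge2$, a known $b>1$, and a possibly unknown $\lambda>0$.

\begin{description}
\item[A1)] The $y_{ij}$ are independent and follow \eqref{eq:noise}, with $\theta_{ij}\in[1/b,b]$, $\psi_i\in[0,b]$ and $\pi_{ij}\in[1/b,1]$.
\item[A2)] Model \eqref{eq:model} holds with $1\le r=\operatorname{rank}(\M)<n$, and the $r$th largest eigenvalue of $k^{-1}\bTheta^T\bTheta$ is at least $\lambda$.
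\end{description}
For fixed $\M$ and large $k$, the eigenvalue condition follows from the assumption $k^{-1}\bPhi^T\bPhi\to\mathbf W>0$ of \citet{CS}.

\subsection{\texorpdfstring{$k^{-1}\Y^T\Y$}{The Gram Matrix} No Longer Determines the Latent Linear Space}

\begin{proposition}\label{prop:second}
Let $n\ge3$, $r=2$, $b=3$, $\gamma=\one$ and $\pi_{ij}=1$. There are two distinct spaces $\PM$ and a $\lambda>0$ such that, for every $k$ divisible by $3$, both spaces admit parameters satisfying A1) and A2) with the same $\E[k^{-1}\Y^T\one]$ and the same $\E[k^{-1}\Y^T\Y]$.
\end{proposition}

Thus the limits of the column means and of the Gram matrix do not identify $\PM$, however large $n$ is compared with $r$. We turn to higher moments.

\subsection{Factorial Moments Determine the Latent Linear Space}

Let $\cX=[1/b,b]^n\times[0,b]$, with points $(\theta,\psi)$. For a Borel set $Z\subseteq\R^n$, let $\cM(Z)$ be the set of nonnegative measures on $\cX$ that have mass at most $1$ and are concentrated on $\{\theta\in Z\}$. For $t\in\N_0^n$ put
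\begin{equation}\label{eq:kappa}
\kappa_t(\theta,\psi)=\prod_{j=1}^n\theta_j^{t_j}\prod_{l=0}^{t_j-1}\Bigl(1+\frac{l\psi}{\gamma_j}\Bigr).
\end{equation}
These are the factorial moments of a row without excess zeros. For $t\in\N^n$ define
\[
m_t(\mu)=\int\kappa_t\,d\mu,\qquad
\hat m_t=\frac1k\sum_{i=1}^k\prod_{j=1}^ny_{ij}(y_{ij}-1)\cdots(y_{ij}-t_j+1),
\]
and give such arrays the Hilbert norm $\|m\|_*^2=\sum_{t\in\N^n}e^{-2|t|^2}m_t^2$. Since every $t_j$ is positive, excess zeros only reweight the rows. The relevant measure is
\[
\mu_k=\frac1k\sum_{i=1}^k\Bigl(\prod_{j=1}^n\pi_{ij}\Bigr)\delta_{(\theta_i,\psi_i)}\in\cM(\PM),
\]
where $\theta_i$ is row $i$ of $\bTheta$.

\begin{lemma}\label{lem:sampling}
The map $\mu\mapsto m(\mu)$ is continuous from the weak topology to $\|\cdot\|_*$. Under A1), $\E\|\hat m-m(\mu_k)\|_*^4\le Ck^{-2}$, where $C$ depends only on $n$, $b$ and $\gamma$.
\end{lemma}

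\begin{theorem}\label{thm:ident}
Let $Z\subset\R^n$ be a Borel set of Lebesgue measure zero that is closed under multiplication by positive scalars. If $\mu,\mu'\in\cM(Z)$ and $m(\mu)=m(\mu')$, then $\mu=\mu'$.
\end{theorem}

Theorem~\ref{thm:ident} says that means and dispersions can be separated as soon as the means occupy a thin cone. We apply it with $Z$ a union of two proper subspaces. It applies equally to curved structures, such as log-linear factor models of rank less than $n$ that include an intercept for each row.

\subsection{Estimating the Space Together with Its Dimension}

The estimator is as follows.
\begin{enumerate}
\item For each subspace $V$, set $Q(V)=\min_{\mu\in\cM(V)}\|\hat m-m(\mu)\|_*$.
\item Let $\hat r$ be the least $q\in\{1,\dots,n-1\}$ with $\min_{\dim V=q}Q(V)\le k^{-1/5}$, or $n-1$ if there is none.
\item Let $\hat\Pi$ minimize $Q$ among spaces of dimension $\hat r$, and let $\hat\mu\in\cM(\hat\Pi)$ attain $Q(\hat\Pi)$.
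\end{enumerate}
The pairs $(V,\mu)$ with $\mu\in\cM(V)$ form a compact set, since the constraint reads $\int\|\theta-P_V\theta\|^2d\mu=0$. Hence the minima exist, and we take any measurable choice of minimizers.

\begin{theorem}\label{thm:consistent}
If A1) and A2) hold for all large $k$ with $r$ fixed, then almost surely $\hat r=r$ for all large $k$, $\dist(\hat\Pi,\PM)\to0$, and $\hat\mu-\mu_k\to0$ weakly.
\end{theorem}

In the absence of excess zeros, the last assertion also provides a consistent estimate of the joint empirical distribution of means and dispersions.

\section{Estimating the Latent Linear Space at the Parametric Rate}\label{sec:rate}

Theorem~\ref{thm:ident} is proved by analytic continuation, which gives no useful rate. To obtain one we need statistics whose expectation is exactly zero on the true space, whatever the dispersion. Let $K$ be the linear map from polynomials in $x=(x_1,\dots,x_n)$ to polynomials in $(\theta,\psi)$ given by $Kx^t=\kappa_t$. Define
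\[
\cG(V)=\bigl\{g:\ g\text{ is divisible by }x_1\cdots x_n\text{ and }Kg=0\text{ on }V\times\R\bigr\}.
\]
Every $g=\sum_tg_tx^t\in\cG(\PM)$ gives an unbiased estimating equation, $\E\sum_tg_t\hat m_t=0$. When $\dim V\le n-2$, a dimension count shows that $\cG(V)$ is large. The difficulty is to exclude a configuration of the rows at which all these equations are insensitive to some movement of $V$. The next result does so.

\begin{theorem}\label{thm:detect}
Let $\dim V\le n-2$, and let $\sigma$ be a finite $\R^n$-valued measure on $\cX$ concentrated on $\{\theta\in V\}$. If
\begin{equation}\label{eq:blind}
\int\nabla_\theta Kg\cdot d\sigma=0\quad\text{for all }g\in\cG(V),
\end{equation}
then $a\cdot\sigma=0$ for every $a\in V^\perp$.
\end{theorem}

The proof starts from the operators $D_j=\gamma_j^{-1}\theta_j\,\partial/\partial\theta_j$. We use the same symbol when the variable is called $x_j$ or $u_j$. By \eqref{eq:kappa},
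\begin{equation}\label{eq:intertwine}
K(D_jg)=D_jKg,\qquad K(x_jg)=\theta_j(1+\psi D_j)Kg.
\end{equation}
Through \eqref{eq:intertwine}, each linear relation on $V$ becomes a differential operator that depends on $\psi$. Two relations allow us to eliminate $\psi$, much as a resultant eliminates a variable from two polynomials. We carry out the elimination while controlling the leading part of the result at any prescribed positive point of $V$, and then localize \eqref{eq:blind} at that point.

For an estimator $\tilde\Pi$, a subspace $V$ and $\rho\ge0$, let
\[
\mathcal R_k(\tilde\Pi;V,\rho)=\sup\E\dist(\tilde\Pi,\PM),
\]
where the supremum is over all parameters satisfying A1) and A2) with $r=\dim V$ and $\dist(\PM,V)\le\rho k^{-1/2}$. An empty supremum is zero.

\begin{theorem}\label{thm:rate}
For every subspace $V$ with $1\le\dim V\le n-2$, there is a constant $C=C(V,b,\lambda,\gamma)$ such that
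\[
\limsup_{k\to\infty}\sqrt k\,\mathcal R_k(\hat\Pi;V,\rho)\le C\quad\text{for every }\rho\ge0.
\]
\end{theorem}

With $\rho=0$, Theorem~\ref{thm:rate} gives expected error $O(k^{-1/2})$ for every $\M$ of rank at most $n-2$, uniformly over the coefficients, dispersions and excess zeros. Since $C$ does not depend on $\rho$, the local asymptotic minimax risk is also finite at every such space. The order cannot be improved, even with known dispersions. Indeed, if $\e_j\notin\PM$, multiplying column $j$ of $\bTheta$ by $1+k^{-1/2}$ moves the row space by order $k^{-1/2}$, while the Kullback--Leibler divergence between the two laws of $\Y$ stays bounded.

For $n=16$, the sample size in the application of \citet{CS}, factor analysis identifies generic spaces up to dimension $10$. Theorem~\ref{thm:rate} covers all spaces up to dimension $14$, including those with a factor that affects only one or two samples.

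\section{Specializing to Latent Hyperplanes}\label{sec:hyper}

When $r=n-1$ there is only one linear relation, and elimination can fail.

\begin{lemma}\label{lem:none}
Let $n\ge3$, let $\gamma_1,\dots,\gamma_n$ be linearly independent over $\mathbb Q$, and let $V=a^\perp$ with every $a_j\ne0$. If a polynomial $g$ satisfies $Kg=0$ on $V\times\R$, then $g$ is a scalar multiple of $a\cdot x$.
\end{lemma}

One equation cannot control the $n-1$ parameters of a hyperplane. This leads to a lower bound for all estimators.

\begin{theorem}\label{thm:lower}
In the setting of Lemma~\ref{lem:none}, suppose that $V$ meets $(1/b,b)^n$ and that $\lambda$ is small enough, depending on $V$ and $b$. Then
\[
\liminf_{k\to\infty}\ \inf_{\tilde\Pi}\ \sqrt k\,\mathcal R_k(\tilde\Pi;V,\rho)\ge\rho/12\quad\text{for every }\rho>0.
\]
This remains true if $r$ is known and there are no excess zeros.
\end{theorem}

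For almost all weights, therefore, $n-2$ is exactly the largest dimension for which Theorem~\ref{thm:rate} holds, although consistency persists at $n-1$.

Equal weights are not covered by Theorem~\ref{thm:lower}, and they do admit further equations. If $\gamma=\one$, then $\kappa_{q\one+\e_j}=(1+q\psi)\kappa_{q\one}\theta_j$, so $v_q=(m_{q\one+\e_j}(\mu_k))_{j\le n}$ lies in $\PM$ for every $q\in\N$. If the least singular value of $(v_1,\dots,v_r)$ stays away from zero, Lemma~\ref{lem:sampling} shows that the span of the sample versions has error $O_{\Pr}(k^{-1/2})$. This holds for $r=n-1$ too, but it requires an extra condition on the row parameters.

\section{Discussion}\label{sec:disc}

An unknown dispersion for every variable and an unknown probability of an excess zero for every entry do not prevent the recovery of a latent linear space from a fixed number of samples. With two spare dimensions they do not change the order of the error either. The data enter Theorems~\ref{thm:consistent} and~\ref{thm:rate} only through Lemma~\ref{lem:sampling}. Both theorems therefore hold for dependent rows that obey its moment bound. They also hold for gamma observations with mean $\theta_{ij}$ and variance $\psi_i\theta_{ij}^2/\gamma_j$, once the falling factorials in $\hat m_t$ are replaced by powers.

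Our results concern what is statistically possible, and we report no numerical study. The constant in Theorem~\ref{thm:rate} comes from compactness, depends on $V$, and may be large. Computing $Q(V)$ is a convex problem, but minimizing over $V$ is not. Finally, we have not determined the worst-case rate for $r=n-1$. For equal weights we do not know whether it is $k^{-1/2}$ for all $n$.

\begin{thebibliography}{99}\small
\bibitem[Asensio et~al.(1989)]{AVV} M.~J. Asensio, M.~Van den Bergh and F.~Van Oystaeyen. A new algebraic approach to microlocalization of filtered rings. \emph{Trans. Amer. Math. Soc.}, 316:537--553, 1989.
\bibitem[Bekker and ten Berge(1997)]{BtB} P.~A. Bekker and J.~M.~F. ten Berge. Generic global identification in factor analysis. \emph{Linear Algebra Appl.}, 264:255--263, 1997.
\bibitem[Bonhomme(2012)]{Bonhomme} S.~Bonhomme. Functional differencing. \emph{Econometrica}, 80:1337--1385, 2012.
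\bibitem[Bonhomme and Robin(2009)]{BR} S.~Bonhomme and J.-M. Robin. Consistent noisy independent component analysis. \emph{J. Econometrics}, 149:12--25, 2009.
\bibitem[Chamberlain(2010)]{Chamberlain} G.~Chamberlain. Binary response models for panel data: identification and information. \emph{Econometrica}, 78:159--168, 2010.
\bibitem[Chen(2015)]{Chen} X.~Chen. Reduction functions for the variance function of one-parameter natural exponential family. arXiv:1510.03966, 2015.
\bibitem[Chen and Storey(2015)]{CS} X.~Chen and J.~D. Storey. Consistent estimation of low-dimensional latent structure in high-dimensional data. arXiv:1510.03497, 2015.
\bibitem[Chyzak and Salvy(1998)]{ChS} F.~Chyzak and B.~Salvy. Non-commutative elimination in Ore algebras proves multivariate identities. \emph{J. Symbolic Comput.}, 26:187--227, 1998.
\bibitem[Ho and Nguyen(2015)]{HN} N.~Ho and X.~Nguyen. Identifiability and optimal rates of convergence for parameters of multiple types in finite mixtures. arXiv:1501.02497, 2015.
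\bibitem[Kiefer and Wolfowitz(1956)]{KW} J.~Kiefer and J.~Wolfowitz. Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. \emph{Ann. Math. Statist.}, 27:887--906, 1956.
\bibitem[Landa et~al.(2022)]{LZK} B.~Landa, T.~T.~C.~K. Zhang and Y.~Kluger. Biwhitening reveals the rank of a count matrix. \emph{SIAM J. Math. Data Sci.}, 4:1420--1446, 2022.
\bibitem[Landa et~al.(2026)]{BRINE} B.~Landa, F.~Strino, F.~Parisi, R.~Li and Y.~Kluger. Blind noise equalization for large data matrices under general variance profiles. arXiv:2611.08784, 2026.
\bibitem[Le et~al.(2026)]{Le} D.~Le, N.~Bariletto, A.~Rinaldo and N.~Ho. Partial differential equation barriers to identifiability in infinite mixture models. arXiv:2608.08597, 2026.
\bibitem[Leek(2011)]{Leek} J.~T. Leek. Asymptotic conditional singular value decomposition for high-dimensional genomic data. \emph{Biometrics}, 67:344--352, 2011.
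\bibitem[Love et~al.(2014)]{DESeq2} M.~I. Love, W.~Huber and S.~Anders. Moderated estimation of fold change and dispersion for RNA-seq data with DESeq2. \emph{Genome Biol.}, 15:550, 2014.
\bibitem[McConnell and Robson(2001)]{MR} J.~C. McConnell and J.~C. Robson. \emph{Noncommutative Noetherian Rings}. American Mathematical Society, 2001.
\bibitem[Neyman and Scott(1948)]{NS} J.~Neyman and E.~L. Scott. Consistent estimates based on partially consistent observations. \emph{Econometrica}, 16:1--32, 1948.
\bibitem[Nguyen and Gupta(2026)]{NG} H.~D. Nguyen and M.~Gupta. On the identifiability of Dirichlet mixture models. arXiv:2603.21914, 2026.
\bibitem[Risso et~al.(2018)]{Risso} D.~Risso, F.~Perraudeau, S.~Gribkova, S.~Dudoit and J.-P. Vert. A general and flexible method for signal extraction from single-cell RNA-seq data. \emph{Nat. Commun.}, 9:284, 2018.
\bibitem[Robinson et~al.(2010)]{edgeR} M.~D. Robinson, D.~J. McCarthy and G.~K. Smyth. edgeR: a Bioconductor package for differential expression analysis of digital gene expression data. \emph{Bioinformatics}, 26:139--140, 2010.
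\bibitem[Saunderson et~al.(2012)]{SCPW} J.~Saunderson, V.~Chandrasekaran, P.~A. Parrilo and A.~S. Willsky. Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. \emph{SIAM J. Matrix Anal. Appl.}, 33:1395--1416, 2012.
\bibitem[Teicher(1963)]{Teicher} H.~Teicher. Identifiability of finite mixtures. \emph{Ann. Math. Statist.}, 34:1265--1269, 1963.
\bibitem[van der Vaart(1998)]{vdV} A.~W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\bibitem[Varchenko(1995)]{Varchenko} A.~Varchenko. Critical points of the product of powers of linear functions and families of bases of singular vectors. \emph{Compositio Math.}, 97:385--401, 1995.
\bibitem[Zeilberger(1990)]{Zeilberger} D.~Zeilberger. A holonomic systems approach to special functions identities. \emph{J. Comput. Appl. Math.}, 32:321--368, 1990.
\bibitem[Zhang et~al.(2022)]{ZCW} A.~R. Zhang, T.~T. Cai and Y.~Wu. Heteroskedastic PCA: algorithm, optimality, and applications. \emph{Ann. Statist.}, 50:53--80, 2022.
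\bibitem[Zhou and Chen(2025)]{ZC} Y.~Zhou and Y.~Chen. Deflated HeteroPCA: overcoming the curse of ill-conditioning in heteroskedastic PCA. \emph{Ann. Statist.}, 53:91--116, 2025.
\bibitem[arXiv:2612.10568(2026)]{Logistic} \emph{Finite and compactly supported mixtures of multivariate logistic laws}. Preprint, arXiv:2612.10568, 2026.
\end{thebibliography}

\appendix

\section{Relationship to Earlier Work}\label{app:related}

\citet{Chen} extended the diagonal correction to more natural exponential families, with the family still known. Higher moments have also been used in factor models under conditions such as independent, non-Normal coefficients \citep{BR}. We assume no distribution for the coefficients, but we do use the form of the law \eqref{eq:noise}.

Replacing incidental parameters by a mixing measure goes back to \citet{KW}. The elements of $\cG(V)$ are functional differencing restrictions in the sense of \citet{Bonhomme}. Such restrictions give a parametric rate under a rank condition, and Theorem~\ref{thm:detect} proves that here the condition always holds. The passage from a shortage of restrictions to zero information in Theorem~\ref{thm:lower} is a standard semiparametric argument; compare \citet{Chamberlain}.

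Finite gamma mixtures are identifiable \citep{Teicher}. The identity that links an integer shift of the shape to a derivative in the rate is a known obstacle to stronger results \citep{HN}, and \citet{Le} study differential obstructions for infinite mixtures. Integer shifts of shapes also govern the identifiability of Dirichlet mixtures \citep{NG} and of logistic mixtures \citep{Logistic}, where the injectivity criterion is that no two shapes differ by an integer. Theorem~\ref{thm:ident} allows such differences, as well as unbounded shapes, and uses the thin support of the means instead.

Elimination among differential operators is a classical tool \citep{Zeilberger,ChS}. In Lemma~\ref{lem:elim}, Step~1 adapts the concavity argument for critical points of products of powers of linear functions \citep{Varchenko}. Step~3 is an Artin--Rees argument of the kind used in algebraic microlocalization \citep{AVV}. We prove both steps in full.

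\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:second}}

For each $\tau\in\{-1/2,0,1/2\}$, give one third of the rows dispersion $\psi_\tau$ and mean vector
\[
\theta(\tau)=(1+\beta\tau,\ 1-\tau/\beta,\ 1,\dots,1).
\]
The row space is spanned by $\one$ and $(\beta,-1/\beta,0,\dots,0)$, so it is different for each $\beta>0$. The expected column averages equal $1$. The off-diagonal entries of $\E[k^{-1}\Y^T\Y]$ equal $5/6$ in positions $(1,2)$ and $(2,1)$, and $1$ elsewhere. Its $j$th diagonal entry is $1+\frac13\sum_\tau(1+\psi_\tau)\theta_j(\tau)^2$.

Matching these entries to their values at $\beta=1$, $\psi_\tau=1$ gives three linear equations for the three $\psi_\tau$. The system is nonsingular at $\beta=1$, because $(1+\tau)^2$, $(1-\tau)^2$ and $1$ span the quadratic polynomials. For $\beta$ near $1$ it thus has a solution near $(1,1,1)$. Assumptions A1) and A2) hold, with $\lambda$ independent of $k$. \qed

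\subsection{Proof of Lemma~\ref{lem:sampling}}

Continuity follows from $|\kappa_t|\le(C|t|)^{|t|}$ on $\cX$ and dominated convergence. A negative binomial count is Poisson given a gamma mean, so its factorial moments are the gamma moments in \eqref{eq:kappa}. Hence $\E\hat m=m(\mu_k)$.

For a small $\varepsilon>0$, $\E e^{\varepsilon y_{ij}}$ is bounded under A1). So $\|y_{ij}\|_{L^p}\le Cp$ for $p\ge1$, and $\|\prod_jy_{ij}^{t_j}\|_{L^4}\le(C|t|)^{|t|}$. Write $\hat m-\E\hat m=k^{-1}\sum_iX_i$, with one independent centered array for each row. Minkowski's inequality gives $\E\|X_i\|_*^4\le C$. Expanding the fourth power yields
\[
\E\Bigl\|\sum_iX_i\Bigr\|_*^4\le\sum_i\E\|X_i\|_*^4+3\Bigl(\sum_i\E\|X_i\|_*^2\Bigr)^2\le Ck^2.
\]
This proves the bound. \qed

\subsection{A Localization Lemma}

Extend $K$ beyond polynomials by $Kg(\theta,\psi)=\E g(\theta_1G_1,\dots,\theta_nG_n)$, where the $G_j$ are independent gamma variables with mean $1$ and variance $\psi/\gamma_j$. Thus $Kg(\theta,0)=g(\theta)$, and $K$ still commutes with each $D_j$. For $\psi>0$ put
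\[
s=\gamma/\psi,\qquad u=\psi\theta,\qquad w_j=\frac{s_j}{\theta_j}=\frac{\gamma_j}{u_j},\qquad c=\prod_j\frac{w_j^{s_j}}{\Gamma(s_j)},
\]
and write $s=N+f$ with $N\in\N_0^n$ and $f\in[0,1)^n$. The values of $N$ are totally ordered coordinatewise. On a set where $N$ is constant, $\psi$ is bounded away from zero and $(\theta,\psi)$ is a continuous function of $(f,u)$. A finite signed measure on such a set is therefore determined by the integrals of products $\chi(f)\phi(u)$.

For bounded Borel $\chi$ and $\varphi\in C_c^\infty(\R_+^n)$, define
\[
F_{\chi,\varphi}(\theta,\psi)=\chi(f)\,c\,\Bigl[\prod_j(u_jD_j)^{N_j}\varphi\Bigr](u),\qquad F_{\chi,\varphi}(\theta,0)=0.
\]
Derivatives are always taken at fixed $\psi$.

\begin{lemma}\label{lem:local}
Let $\Lambda(F)=\sum_\alpha\int D^\alpha F\,d\nu_\alpha$ be a finite sum, where the $\nu_\alpha$ are finite signed measures on $\cX$. Suppose that $\Lambda(\kappa_t)=0$ for all $t\in\N^n$. Then, for all $\varphi\in C_c^\infty(\R_+^n)$ and all bounded Borel $\chi$,
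\[
\text{\rm(i)}\ \ \Lambda(K\varphi)=0,\qquad\qquad\text{\rm(ii)}\ \ \Lambda(F_{\chi,\varphi})=0.
\]
\end{lemma}

\begin{proof}
The variables $\theta_jG_j$ have a uniformly bounded exponential moment on $\cX$. So $\omega\mapsto\Lambda(K(x_1\cdots x_ne^{\omega\cdot x}))$ is holomorphic on $\{\max_j\re\omega_j<\varepsilon\}$ for some $\varepsilon>0$. All its derivatives vanish at $0$, hence it vanishes on $\mathrm i\R^n$. Fourier inversion of $\varphi/(x_1\cdots x_n)$ gives (i). We prove (ii) in three steps.

\emph{Step 1: a density identity.} For $\psi>0$ let $p_x=c\,x^se^{-w\cdot x}$, so that $K\varphi=\int\varphi(x)p_x\,dx/(x_1\cdots x_n)$. Put $\beta(v)=|v|e^{1-\re v}$. Stirling's bound $s_j^{s_j}e^{-s_j}/\Gamma(s_j)\le\sqrt{s_j}$ gives, for the finitely many $\alpha$ in $\Lambda$,
\begin{equation}\label{eq:bound}
|D^\alpha p_x|\le C\psi^{-C}(1+\|x\|)^C\Bigl(\prod_j\beta(x_j/\theta_j)^{\gamma_j}\Bigr)^{1/\psi}.
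\end{equation}
Here $D$ acts on $\theta$, and the bound holds for $x\in(\mathbb C\setminus\{0\})^n$ on every branch of $x^s$.

Let $\Omega$ be the open set of such $x$ for which the product in \eqref{eq:bound} is less than $1$ for all $\theta\in[1/b,b]^n$. On compact subsets of $\Omega$ the right side is bounded uniformly in $(\theta,\psi)$. The set $\Omega$ contains a punctured polydisc $\{0<|x_j|<\varepsilon\text{ for all }j\}$, and it contains
\[
\Omega_1=\R_+^n\setminus[1/b,b]^n,\qquad
\Omega_2=\{x:\re x_j\ge c_0\log(e+|\im x_j|)\text{ for all }j\}.
\]
For $\Omega_1$ this holds because $\beta\le1$ on $\R_+$, with equality only at $1$. For $\Omega_2$ we take $c_0\ge1$ so large that every $\beta(x_j/\theta_j)\le1/2$ there. Since $n\ge2$, the union $\Omega_1\cup\Omega_2$ is connected.

Let $\Lambda_+$ be $\Lambda$ with the measures restricted to $\{\psi>0\}$. If $\varphi$ is supported in $\Omega_1$, the set $\{\psi=0\}$ contributes nothing to $\Lambda(K\varphi)$. So (i) and Fubini's theorem give $\Lambda_+(p_x)=0$ for $x\in\Omega_1$.

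\emph{Step 2: separating the fractional parts.} Substitute $x_j=e^{\ell_j}$. Then $\Lambda_+(p_x)$ is holomorphic in $\ell$ on $\{\max_j\re\ell_j<\log\varepsilon\}$. It vanishes for real $\ell$, and hence identically. Shifting $\ell$ by $2\pi\mathrm it$ shows that, for small positive $x$,
\[
\Lambda_+(e^{2\pi\mathrm it\cdot f}p_x)=0\quad\text{for all }t\in\mathbb Z^n.
\]
The finite signed measure $\chi\mapsto\Lambda_+(\chi(f)p_x)$ on $[0,1)^n$ thus has no nonzero Fourier coefficient, so it is zero. Applying it to $\chi(f)x^{-f}$ gives
\begin{equation}\label{eq:integer}
\Lambda_+\bigl(\chi(f)\,c\,x^Ne^{-w\cdot x}\bigr)=0.
\end{equation}
The left side is single-valued and holomorphic on $\Omega$. By connectedness, \eqref{eq:integer} holds on $\Omega_2$.

\emph{Step 3: inversion.} Regard $\varphi$ as a function of $w$, and let $\tilde\varphi(x)=\int e^{w\cdot x}\varphi\,dw$. When all $\re x_j\ge0$, integration by parts gives $|\tilde\varphi(x)|\le C_l(1+\|x\|)^{-l}\exp(C\sum_j\re x_j)$ for every $l$, with $C$ independent of $l$. In the Fourier inversion formula we may therefore move each contour from the imaginary axis to the curve $\re x_j=c_0\log(e+|\im x_j|)$. On the product $\mathcal C\subset\Omega_2$ of these curves, $\tilde\varphi$ decays faster than any power, and
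\[
(2\pi\mathrm i)^{-n}\int_{\mathcal C}x^Ne^{-w\cdot x}\tilde\varphi(x)\,dx=(-\partial_w)^N\varphi .
\]
Integrate \eqref{eq:integer} against $\tilde\varphi$ over $\mathcal C$. The interchange with $\Lambda_+$ is justified by \eqref{eq:bound}, since $|x^{-f}|\le1$ and $\beta(x_j/\theta_j)\le1/2$ on $\mathcal C$. As $-\partial/\partial w_j=u_jD_j$, the result is (ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ident}}

Let $\nu=\mu-\mu'$ and apply Lemma~\ref{lem:local} to $\Lambda(F)=\int F\,d\nu$. Choose $\delta>0$ with $(1-\delta)\min_j\gamma_j>\delta\max_j\gamma_j$, and let $\chi$ be supported in a cube of side $\delta$. Suppose that $0<\psi<\psi'$, that $f$ and $f'$ lie in this cube, and that $N\ne N'$. Then $s_j-s_j'\ge1-\delta$ for some $j$, so $s_l-s_l'>\delta$ for every $l$. Consequently
\begin{equation}\label{eq:strict}
N_l>N_l'\quad\text{for every }l.
\end{equation}

For each value of $N$, restrict $\chi(f)c\,\nu$ to the set where that value is taken, and let $\nu^N$ be its image under $(\theta,\psi)\mapsto w$. This measure is singular with respect to Lebesgue measure, because $u\in Z$ and $u\mapsto w$ is a diffeomorphism of $\R_+^n$. On its support $w_j\ge\max(\gamma_j/b^2,N_j/b)$. Hence only finitely many $\nu^N$ are nonzero on a given set $U=(-\infty,T)^n$, and Lemma~\ref{lem:local}(ii) says that
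\[
\sum_N\partial^N\nu^N=0\quad\text{as a distribution on }U.
\]

Suppose that some $\nu^N$ is nonzero on $U$, and let $N^*$ be the largest such $N$. Let $I_j$ denote integration in $w_j$ from $-\infty$. It inverts $\partial_j$ on distributions on $U$ supported in $[0,T)^n$. Thus
\[
\nu^{N^*}=-\sum_{N<N^*}I^{N^*-N}\nu^N\quad\text{on }U.
\]
By \eqref{eq:strict}, each nonzero term on the right is a finite measure integrated at least once in every variable, so it is a bounded function. Then $\nu^{N^*}$ is both singular and absolutely continuous on $U$, a contradiction.

All the $\nu^N$ therefore vanish. Every bounded Borel $\chi$ is a finite sum of functions supported in small cubes, so $\nu=0$ on $\{\psi>0\}$. Lemma~\ref{lem:local}(i) now reads $\int\varphi(\theta)\,d\nu=0$ for all $\varphi$, and $\nu=0$ on $\{\psi=0\}$ as well. \qed

\subsection{Proof of Theorem~\ref{thm:consistent}}

Call $(V,\mu)$ \emph{regular} if $\dim V=r$, $\mu\in\cM(V)$, and the $r$th largest eigenvalue of $\int\theta\theta^Td\mu$ is at least $\lambda b^{-n}$. Regular pairs form a compact set, and $(\PM,\mu_k)$ is regular. We use the following fact.
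\begin{quote}
$(*)$ Let $(V_k',\mu_k')$ be regular, and let $\mu_k''\in\cM(V_k'')$ with $\dim V_k''\le r$. If $\|m(\mu_k')-m(\mu_k'')\|_*\to0$, then every subsequence has a further subsequence along which the two pairs converge to the same regular pair.
\end{quote}
Indeed, by compactness we may pass to limits $(V',\mu')$ and $(V'',\mu'')$. Theorem~\ref{thm:ident} with $Z=V'\cup V''$ gives $\mu'=\mu''$. The support of $\mu'$ spans $V'$, so $V'\subseteq V''$, and equality follows from the dimensions.

Let $\mathcal E_k$ be the event $\|\hat m-m(\mu_k)\|_*\le k^{-1/5}$. Lemma~\ref{lem:sampling} gives $\Pr(\mathcal E_k^c)\le Ck^{-6/5}$, so almost surely $\mathcal E_k$ holds for all large $k$. On $\mathcal E_k$ we have $Q(\PM)\le k^{-1/5}$. Hence $\hat r\le r$ and $\|m(\hat\mu)-m(\mu_k)\|_*\le2k^{-1/5}$. All three assertions now follow from $(*)$. The same fact shows that $\hat r=r$ on $\mathcal E_k$ once $k$ exceeds a threshold depending only on $n$, $b$, $\gamma$ and $\lambda$. \qed

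\subsection{An Elimination Lemma}

Let $\cA$ be the real algebra generated by $h,x_1,\dots,x_n,\xi_1,\dots,\xi_n$, in which
\[
\xi_jx_j-x_j\xi_j=hx_j/\gamma_j
\]
and all other pairs of generators commute. The monomials $h^ix^\alpha\xi^{\alpha'}$ form a basis. Adjoining a derivation to a right Noetherian ring gives a right Noetherian ring \citep[Theorem~1.2.9]{MR}, so $\cA$ is right Noetherian.

Let $z=(z_0,z_1)$ be central variables and $L_j=z_0+z_1\xi_j$. Let $\cB$ be a copy of $\cA[z]$ in which $x$ is renamed $\theta$. In either algebra, a bar denotes the commutative polynomial obtained by setting $h=0$. The assignment $x_j\mapsto\theta_jL_j$, with $h$, $\xi$ and $z$ fixed, respects the relations and defines a homomorphism $\iota:\cA[z]\to\cB$. If we give $h$ a positive value, let $\xi_j$ act as $hD_j$, and set $z=(1,\psi/h)$, then \eqref{eq:intertwine} becomes
\begin{equation}\label{eq:iota}
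K(Rg)=\iota(R)Kg\qquad\text{for }R\in\cA\text{ and polynomials }g.
\end{equation}

\begin{lemma}\label{lem:elim}
Let $V$ have dimension $n-2$ and contain no $\e_j$, and let $a^1,a^2$ be a basis of $V^\perp$. Fix $v\in V\cap\R_+^n$ and $z^\circ\in\{(1,0),(0,1)\}$. For every $\zeta\in V^\perp$ outside a finite union of lines, all $\zeta_j$ are nonzero and there is an $R\in\cA$, homogeneous of some degree $d\ge1$ in $x$, such that
\begin{equation}\label{eq:factor}
\iota(R)=(a^1\cdot\theta)B_1+(a^2\cdot\theta)B_2 .
\end{equation}
Here $B_i\in\cB$ is homogeneous of degree $d-1$ in $\theta$ and degree $d$ in $z$. These elements can be chosen so that, with $\xi_j^\circ=v_j\zeta_j/\gamma_j$, the vectors
\[
a^\zeta=\bar B_1(v,\xi^\circ,z^\circ)\,a^1+\bar B_2(v,\xi^\circ,z^\circ)\,a^2
\]
span $V^\perp$ as $\zeta$ varies.
\end{lemma}

\begin{proof}
Since $\e_j\notin V$, the equation $\zeta_j=0$ defines a line in $V^\perp$. We exclude these lines. For nonzero $a\in V^\perp$, the support $J(a)=\{j:a_j\ne0\}$ has at least two elements, because $a\cdot v=0$. Put
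\begin{equation}\label{eq:T}
T_a=\sum_{j\in J(a)}a_jx_j\prod_{l\in J(a)\setminus\{j\}}L_l,
\qquad\text{so that}\qquad
\iota(T_a)=(a\cdot\theta)\prod_{l\in J(a)}L_l .
\end{equation}
Write $v\xi^\circ$ for the coordinatewise product. Since $a\cdot v=0$, we have $z_0\bar T_a(v,\xi^\circ,z)+z_1\bar T_a(v\xi^\circ,\xi^\circ,z)=0$. So there is a real form $q_a(z)$ of degree $|J(a)|-2$ with
\[
\bar T_a(v,\xi^\circ,z)=z_1q_a(z),\qquad\bar T_a(v\xi^\circ,\xi^\circ,z)=-z_0q_a(z).
\]
Let $L_j^\circ=z_0^\circ+z_1^\circ\xi_j^\circ$, which is nonzero, and let $p$ be the point $(x,\xi)=((v_jL_j^\circ)_j,\xi^\circ)$. Put $(\eta_0,\eta_1)=(z_0,z_1)$ if $z^\circ=(1,0)$, and $(\eta_0,\eta_1)=(z_1,-z_0)$ otherwise. In both cases $\eta=(1,0)$ at $z^\circ$, and
\begin{equation}\label{eq:Tp}
\bar T_a(p,z)=\eta_1q_a(z).
\end{equation}

\emph{Step 1: off finitely many more lines, the $q_a$ have no common zero in $\mathbb C^2\setminus\{0\}$.} On the axes,
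\[
q_\zeta(1,0)=-\sum_j\gamma_j(\xi_j^\circ)^2\ne0,\qquad q_\zeta(0,1)=\Bigl(\sum_j\gamma_j\Bigr)\prod_j\xi_j^\circ\ne0.
\]
It remains to consider $z=(1,\tau)$ with $\tau\ne0$. If $\tau$ is not real, then $q_\zeta(1,\tau)$ is a nonzero multiple of $\sum_j\gamma_j\xi_j^\circ/(1+\tau\xi_j^\circ)$. The imaginary part of this sum is $-\im\tau\sum_j\gamma_j(\xi_j^\circ)^2/|1+\tau\xi_j^\circ|^2$, which is not zero.

If $\tau$ is real and $(1,\tau)$ is a common zero, then $\omega=\tau\zeta\in V^\perp$ solves
\begin{equation}\label{eq:crit}
\sum_{j\in J(a)}a_jv_j\prod_{l\in J(a)\setminus\{j\}}H_l(\omega)=0\quad\text{for all nonzero }a\in V^\perp,
\end{equation}
where $H_l(\omega)=1+v_l\omega_l/\gamma_l$. This system does not involve $\zeta$. Suppose that two distinct real solutions $\omega,\omega'\in V^\perp$ give the same signs, in $\{-,0,+\}$, to all the $H_l$. Take $a=\omega-\omega'$. For $j\in J(a)$ the numbers $H_j(\omega)$ and $H_j(\omega')$ differ and have the same sign, so their product is positive. Dividing \eqref{eq:crit} by the full product over $J(a)$ and subtracting gives
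\[
0=\sum_{j\in J(a)}a_jv_j\Bigl(\frac1{H_j(\omega')}-\frac1{H_j(\omega)}\Bigr)=\sum_{j\in J(a)}\frac{a_j^2v_j^2}{\gamma_jH_j(\omega)H_j(\omega')}>0.
\]
So \eqref{eq:crit} has at most $3^n$ real solutions. We exclude the lines spanned by the nonzero ones.

\emph{Step 2: a square system.} By Step~1 and the Nullstellensatz, the ideal generated by the $q_a$ in $\R[z]$ contains all forms of large degree. Fix a large $\ell$. By \eqref{eq:Tp}, there are finite $\R[z]$-linear combinations $S_1,\dots,S_\ell$ of the $T_a$, homogeneous of degree $\ell$ in $z$, with $\bar S_i(p,z)=\eta_0^{\ell-i}\eta_1^i$. Next take $a\in V^\perp$ independent of $\zeta$, and let $S_0$ be $T_aq_\zeta-T_\zeta q_a$ multiplied by the power of $\eta_0$ that makes its degree $\ell$. Then $\bar S_0(p,z)=0$, while
\[
\frac{\partial\bar S_0}{\partial x_j}(p,z^\circ)=\frac{c_1a_j-c_2\zeta_j}{L_j^\circ},\qquad c_1=q_\zeta(z^\circ)\prod_{l\in J(a)}L_l^\circ\ne0,
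\]
for a real $c_2$ not depending on $j$. This gradient is nonzero. Writing $S_i=\sum_{j=0}^\ell\eta_0^{\ell-j}\eta_1^jS_{ji}$ with $S_{ji}\in\cA$, we obtain
\begin{equation}\label{eq:S}
\bigl(\bar S_{ji}(p)\bigr)_{0\le j,i\le\ell}=\operatorname{diag}(0,1,\dots,1),\qquad\nabla_x\bar S_{00}(p)\ne0.
\end{equation}

\emph{Step 3: eliminating $z$.} We claim that there are $X_0,\dots,X_\ell\in\cA$ with
\begin{equation}\label{eq:ore}
\bar X_0(p)=1,\qquad\sum_{i=0}^\ell S_{ji}X_i=0\quad(1\le j\le\ell).
\end{equation}
Let $\mathbf S=(S_{ji})_{1\le j,i\le\ell}$, let $\mathcal N$ be the right module $\cA^\ell/\mathbf S\cA^\ell$, and let $y\in\mathcal N$ be the class of $(S_{j0})_{1\le j\le\ell}$. Choose $\Delta\in\cA$ with $\bar\Delta=\det\bar{\mathbf S}$. By Cramer's rule $\bar\Delta$ annihilates $\mathcal N/\mathcal Nh$. As $h$ is central, $\mathcal N\Delta^i\subseteq\mathcal Nh^i$ for all $i$.

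The submodules $\mathcal N_i=\{y'\in\mathcal N:y'h^i\in y\cA\}$ increase with $i$, so $\mathcal N_{i+1}=\mathcal N_i$ for some $i$. Write $y\Delta^{i+1}=y'h^{i+1}$. Then $y'\in\mathcal N_{i+1}=\mathcal N_i$, so $y'h^i=yX$ for some $X\in\cA$. Thus $X_0=\Delta^{i+1}-hX$ satisfies $yX_0=0$ and $\bar X_0(p)=1$. This is \eqref{eq:ore}.

Set $R=\sum_iS_{0i}X_i$. Evaluating \eqref{eq:ore} at $p$ gives $\bar X_j(p)=0$ for $j\ge1$. With \eqref{eq:S} this yields $\nabla_x\bar R(p)=\nabla_x\bar S_{00}(p)\ne0$. Moreover $\eta_0^\ell R=\sum_iS_iX_i$, so by \eqref{eq:T}
\[
\eta_0^\ell\,\iota(R)\in\mathcal I=(a^1\cdot\theta)\cB+(a^2\cdot\theta)\cB.
\]
Write an element of $\cB$ as a sum of monomials in $(h,\xi,z)$, each multiplied on the left by a polynomial in $\theta$. It lies in $\mathcal I$ exactly when all these polynomials vanish on $V$. Hence $\iota(R)\in\mathcal I$, and the same holds for each component of $R$ that is homogeneous in $x$. Replace $R$ by a component for which $\nabla_x\bar R(p)\ne0$. If its degree is $d$, then $d\ge1$ and $\iota(R)$ is homogeneous of degree $d$ in each of $\theta$ and $z$. This gives \eqref{eq:factor}.

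\emph{Step 4: the vectors $a^\zeta$ span.} Setting $h=0$ in \eqref{eq:factor} gives
\[
\bar R\bigl((\theta_jL_j)_j,\xi\bigr)=\sum_i(a^i\cdot\theta)\bar B_i(\theta,\xi,z).
\]
Differentiating in $\theta_j$ at $(v,\xi^\circ,z^\circ)$ shows that $a_j^\zeta=L_j^\circ\,\partial_{x_j}\bar R(p)$. In particular $a^\zeta\ne0$. Differentiating instead in $z_1$ if $z^\circ=(1,0)$, or in $z_0$ if $z^\circ=(0,1)$, gives respectively
\[
\sum_ja_j^\zeta v_j^2\zeta_j/\gamma_j=0\qquad\text{or}\qquad\sum_ja_j^\zeta\gamma_j/\zeta_j=0.
\]
If all the $a^\zeta$ were multiples of one nonzero $a\in V^\perp$, the relevant equation would hold with $a$ in place of $a^\zeta$. Letting $\zeta\to a$ would give $\sum_ja_j^2v_j^2/\gamma_j=0$ or $\sum_{j\in J(a)}\gamma_j=0$. Both are impossible.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:detect}}

We may assume that $V$ meets $\R_+^n$, since otherwise $\sigma=0$. Each $a\in V^\perp$ is orthogonal to some $V'\supseteq V$ of dimension $n-2$, and $\cG(V')\subseteq\cG(V)$. So we may also assume that $\dim V=n-2$. In the first two steps, suppose that $V$ contains no $\e_j$.

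Put $\sigma_i=a^i\cdot\sigma$ for $i=1,2$. Let $R$ be as in Lemma~\ref{lem:elim}, and let $h>0$. The operators $x_j$ and $D_j$ preserve divisibility by $x_1\cdots x_n$. By \eqref{eq:iota} and \eqref{eq:factor}, $Rx^t\in\cG(V)$ for all $t\in\N^n$, and $\nabla_\theta K(Rx^t)=\sum_i(B_i\kappa_t)\,a^i$ on $V$. Hence \eqref{eq:blind} shows that
\[
\Lambda_h(F)=\sum_{i=1}^2\int B_iF\,d\sigma_i
\]
satisfies the hypothesis of Lemma~\ref{lem:local}. Abbreviate $\bar B_i(u)=\bar B_i(u,(u_j\zeta_j/\gamma_j)_j,z^\circ)$.

\emph{Step 1: the set $\{\psi>0\}$.} Fix $v\in V\cap\R_+^n$ and take $z^\circ=(0,1)$. Lemma~\ref{lem:elim} provides two choices of $(\zeta,R)$ whose vectors $(\bar B_1(u),\bar B_2(u))$ are linearly independent at $u=v$. They stay independent on an open ball $U\ni v$ with closure in $\R_+^n$. On $E=\{\psi>0,\ u\in U\}$, the variable $\psi$ is bounded away from zero and $N$ takes finitely many values. Suppose that $(\sigma_1,\sigma_2)$ is not zero on $E$. Let $N^*$ be the largest value for which it is not zero on $E^*=E\cap\{N=N^*\}$.

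For either choice of $(\zeta,R)$, take $\varphi(u)=\phi(u)e^{\zeta\cdot u/h}$ with $\phi\in C_c^\infty(U)$. Homogeneity gives
\[
B_i\bigl(\theta,hD,(1,\psi/h)\bigr)=\psi h^{-d}B_i\bigl(u,hD,(h/\psi,1)\bigr).
\]
Also $hD_j(e^{\zeta\cdot u/h}\phi)=e^{\zeta\cdot u/h}(u_j\zeta_j/\gamma_j+hD_j)\phi$, and the exponential equals $1$ on $V$. Therefore, uniformly on $E\cap\{\theta\in V\}$ as $h\to0$,
\[
h^{d+|N|}B_iF_{\chi,\varphi}=\chi(f)\phi(u)\,\bar B_i(u)\,\psi c\prod_j(u_j^2\zeta_j/\gamma_j)^{N_j}+O(h).
\]
Off $E$ the left side is zero. Multiply the identity $\Lambda_h(F_{\chi,\varphi})=0$ by $h^{d+|N^*|}$ and let $h\to0$. The terms with $N<N^*$ disappear, and we obtain
\[
\sum_{i=1}^2\int_{E^*}\chi(f)\phi(u)\,\psi c\prod_j(u_j^2\zeta_j/\gamma_j)^{N_j^*}\,\bar B_i(u)\,d\sigma_i=0.
\]
Here $\chi$ and $\phi$ are arbitrary, and $\psi c\prod_j(u_j^2\zeta_j/\gamma_j)^{N_j^*}$ never vanishes. So $\bar B_1\sigma_1+\bar B_2\sigma_2=0$ on $E^*$. The two choices together force $\sigma_1=\sigma_2=0$ on $E^*$, a contradiction. Countably many such balls cover $V\cap\R_+^n$, so both $\sigma_i$ vanish on $\{\psi>0\}$.

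\emph{Step 2: the set $\{\psi=0\}$.} There $K\varphi=\varphi$ and $z=(1,0)$. Take $z^\circ=(1,0)$, and choose two pairs $(\zeta,R)$ and a ball $U$ around $v$ as before. Apply Lemma~\ref{lem:local}(i) to $\varphi(\theta)=\phi(\theta)e^{\zeta\cdot\theta/h}$ and let $h\to0$. By Step~1 the limit is $\sum_i\int\phi(\theta)\bar B_i(\theta)\,d\sigma_i=0$. The two choices show that both $\sigma_i$ vanish on $\{\theta\in U\}$. Thus $\sigma_1=\sigma_2=0$.

\emph{Step 3: spaces containing coordinate vectors.} Let $J=\{j:\e_j\in V\}$ and split $\theta=(\theta',\theta_J)$. Then $V=V_1\times\R^J$, where $V_1$ has codimension two and contains no coordinate vector. If $g\in\cG(V_1)$ and $t\in\N^J$, then $gx_J^t\in\cG(V)$. On $V$, the gradient of $K(gx_J^t)$ is $\kappa_t(\theta_J,\psi)\,(\nabla_{\theta'}Kg,0)$.

Apply the case already proved to the $\theta'$-components of $\kappa_t\sigma$, pushed forward by $(\theta,\psi)\mapsto(\theta',\psi)$. For $a\in V^\perp$ this gives
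\[
\int\phi(\theta',\psi)\,\kappa_t(\theta_J,\psi)\,d(a\cdot\sigma)=0\quad\text{for all continuous }\phi.
\]
The ratio $\kappa_t/\theta_J^t$ is a positive continuous function of $\psi$ and can be absorbed into $\phi$. By the Stone--Weierstrass theorem the measure $(\prod_{j\in J}\theta_j)\,(a\cdot\sigma)$ is zero, and hence so is $a\cdot\sigma$. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}

Let $r=\dim V$. If no pair $(V,\mu)$ is regular, compactness shows that the supremum defining $\mathcal R_k$ is eventually empty. So assume that one is.

Let $(V,\mu)$ be regular and let $A:V\to V^\perp$ be linear and nonzero. The measure $d\sigma=A\theta\,d\mu$ takes values in $V^\perp$, and it is nonzero because the support of $\mu$ spans $V$. By Theorem~\ref{thm:detect}, $\int\nabla_\theta Kg\cdot A\theta\,d\mu\ne0$ for some $g\in\cG(V)$. The integral is continuous in $(\mu,A)$, and the set of these pairs with $\|A\|=1$ is compact. After rescaling, there are thus finitely many $g_i\in\cG(V)$ such that
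\begin{equation}\label{eq:finite}
\max_i\Bigl|\int\nabla_\theta Kg_i\cdot A\theta\,d\mu\Bigr|\ge\|A\|\quad\text{for all }A\text{ and all regular }(V,\mu).
\end{equation}
Each $Kg_i$ is a finite combination of the $\kappa_t$ with $t\in\N^n$. So $|\int Kg_i\,d(\mu'-\mu'')|\le C_1\|m(\mu')-m(\mu'')\|_*$ for all $\mu'$ and $\mu''$.

We claim that there is a $C_2$ with the following property. For every $\varepsilon>0$ there is a $\delta>0$ such that
\begin{equation}\label{eq:stable}
\dist(V',V'')\le C_2\|m(\mu')-m(\mu'')\|_*+\varepsilon\dist(V',V)
\end{equation}
whenever $(V',\mu')$ is regular, $\dim V''=r$, $\mu''\in\cM(V'')$, and both $\dist(V',V)$ and $\|m(\mu')-m(\mu'')\|_*$ are at most $\delta$.

Consider any sequence of such pairs with $\delta\to0$. By $(*)$, along a subsequence both converge to one regular pair $(V,\mu)$. Then $V'$ and $V''$ are the graphs of maps $A',A'':V\to V^\perp$ tending to zero. On a fixed neighborhood of $V$, the distance between two graphs is comparable to the norm of the difference of the maps. For $\theta\in V'$ we have $\theta=P_V\theta+A'P_V\theta$ and $Kg_i(P_V\theta,\psi)=0$. Taylor's formula and weak convergence give
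\[
\int Kg_i\,d\mu'=\int\nabla_\theta Kg_i\cdot A'\theta\,d\mu+o(\|A'\|),
\]
and likewise for $(\mu'',A'')$. Subtracting and using \eqref{eq:finite},
\[
\|A'-A''\|\le C_1\|m(\mu')-m(\mu'')\|_*+o(\|A'\|)+o(\|A'-A''\|).
\]
After absorbing the last term, \eqref{eq:stable} holds eventually along the subsequence, with $C_2$ depending only on $C_1$ and $V$. No sequence of counterexamples can therefore exist, which proves the claim.

Fix $\rho$ and $\varepsilon$. For large $k$ we have $\hat r=r$ on $\mathcal E_k$, so $Q(\hat\Pi)\le Q(\PM)$ and
\[
\|m(\hat\mu)-m(\mu_k)\|_*\le2\|\hat m-m(\mu_k)\|_*\le2k^{-1/5}.
\]
Thus \eqref{eq:stable} applies to $(\PM,\mu_k)$ and $(\hat\Pi,\hat\mu)$, uniformly over the parameters in the supremum. The loss is bounded and $\Pr(\mathcal E_k^c)\le Ck^{-6/5}$. Lemma~\ref{lem:sampling} now gives $\limsup_k\sqrt k\,\mathcal R_k(\hat\Pi;V,\rho)\le C+\varepsilon\rho$, with $C$ independent of $\rho$ and $\varepsilon$. Let $\varepsilon\to0$. \qed

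\subsection{Proof of Lemma~\ref{lem:none}}

Since $K$ preserves the degree in $\theta$, we may take $g=\sum_{|t|=d}g_tx^t$ homogeneous. The cases $d=0,1$ are immediate. Let $d\ge2$; we show that $g=0$.

Write $\kappa_t=k_t(\psi)\theta^t$ and $Kg=(a\cdot\theta)\sum_{|\alpha|=d-1}H_\alpha(\psi)\theta^\alpha$. Long division in $\theta_j$ shows that $H_\alpha$ is a linear combination, with constant coefficients, of the $k_t$ with $|t|=d$ and $t_j\ge\alpha_j+1$. So $\deg H_\alpha\le d-1$, and $H_\alpha$ vanishes at $-\gamma_j/l$ for $1\le l\le\alpha_j$ and every $j$. These $d-1$ points are distinct. Hence $H_\alpha=c_\alpha k_{\alpha+\one}$ for a constant $c_\alpha$.

Comparing the coefficients of $\theta^t$ and dividing by $k_t$ gives
\[
g_t=\sum_{j:\,t_j\ge1}a_jc_{t-\e_j}\prod_{l\ne j}\Bigl(1+\frac{t_l\psi}{\gamma_l}\Bigr)\quad\text{for all }\psi.
\]
For $t_j\ge1$, the value $\psi=-\gamma_j/t_j$ leaves one term:
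\begin{equation}\label{eq:rec}
g_t=a_jc_{t-\e_j}\prod_{l\ne j}\Bigl(1-\frac{t_l\gamma_j}{t_j\gamma_l}\Bigr).
\end{equation}
The product is nonzero. Any two multi-indices of the same degree are joined by moves $\e_j-\e_l$. So \eqref{eq:rec} shows that $g=0$ as soon as one $c_\alpha$ vanishes.

Let $\alpha=(d-2)\e_1$. For $t=\alpha+\e_1+\e_j$ with $j\in\{2,3\}$, equating the two expressions in \eqref{eq:rec} gives
\[
\frac{c_{\alpha+\e_j}}{a_j\gamma_j}=-(d-1)\frac{c_{\alpha+\e_1}}{a_1\gamma_1}=:\varkappa.
\]
For $t=\alpha+\e_2+\e_3$, equating the expressions with $j=2$ and $j=3$ gives
\[
\varkappa\,(\gamma_3-\gamma_2)\bigl\{2\gamma_1-(d-2)(\gamma_2+\gamma_3)\bigr\}=0.
\]
Rational independence forces $\varkappa=0$, so $g=0$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Take $\pi_{ij}=1$ and $\|a\|=1$. Let $O$ be a closed ball in $V$ contained in $(1/b,b)^n$, and let $\mu$ be the uniform probability measure on $O\times[b/3,2b/3]$. Let $\lambda$ be at most half the $(n-1)$th largest eigenvalue of $\int\theta\theta^Td\mu$. Since $\dim V\ge2$, there is a unit vector $v\in V$ orthogonal to $\int\theta\,d\mu$. Put $A\theta=(v\cdot\theta)a$ and $V_\varepsilon=(I+\varepsilon A)V$. Then
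\[
\dist(V_\varepsilon,V)=\varepsilon\sqrt{2/(1+\varepsilon^2)}\in[\varepsilon,2\varepsilon]\qquad(0<\varepsilon\le1).
\]

For a bounded function $\omega$ with $\int\omega\,d\mu=0$, let $\mu_\varepsilon$ be the image of $(1-\varepsilon\omega)\mu$ under $(\theta,\psi)\mapsto(\theta+\varepsilon A\theta,\psi)$. Let $p(y\mid\theta,\psi)$ be the mass function of a row and $p_\varepsilon$ its mixture over $\mu_\varepsilon$. The joint density $(1-\varepsilon\omega)p(y\mid\theta+\varepsilon A\theta,\psi)$ is smooth and positive for $\varepsilon$ near $0$, with finite and continuous information. It is therefore differentiable in quadratic mean. This property passes to marginals, whose score is the conditional expectation of the joint score \citep[Lemma~7.6 and Section~25.5]{vdV}. Hence
\begin{equation}\label{eq:hell}
\sum_y\bigl(\sqrt{p_\varepsilon(y)}-\sqrt{p_0(y)}\bigr)^2=\tfrac14\varepsilon^2\bigl\|S-\E[\omega\mid y]\bigr\|_{L^2(p_0)}^2+o(\varepsilon^2),
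\end{equation}
where $S=\E[A\theta\cdot\nabla_\theta\log p(y\mid\theta,\psi)\mid y]$.

We claim that the norm in \eqref{eq:hell} can be made arbitrarily small by the choice of $\omega$. It suffices to show that every centered $g\in L^2(p_0)$ orthogonal to all the $\E[\omega\mid y]$ is orthogonal to $S$. For such $g$, the series $F(\theta,\psi)=\sum_yg(y)p(y\mid\theta,\psi)$ converges absolutely and equals zero $\mu$-almost everywhere.

Fix a $\psi$ for which this holds at almost every $\theta\in O$, and one such $\theta^\circ$ interior to $O$. Up to a nonvanishing analytic factor, $F$ is a power series in the variables $\psi\theta_j/(\gamma_j+\psi\theta_j)$. So $F(\cdot,\psi)$ is analytic on $\prod_j(-\delta,\theta_j^\circ)$ for some $\delta>0$. The intersection of this box with $V$ is convex, and it contains both $0$ and an open part of $O$. Thus $F(\cdot,\psi)$ vanishes on $V$ near $0$.

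Write $g$ as its Newton series $g(y)=\sum_{t\in\N_0^n}g_t\prod_jy_j(y_j-1)\cdots(y_j-t_j+1)$, a finite sum at each $y$. Since $p(y\mid\theta,\psi)$ is divisible by $\theta^y$, each Taylor coefficient of $F$ at $\theta=0$ depends on only finitely many values of $g$. It can therefore be computed from a truncation of the Newton series, and the Taylor series is $\sum_tg_t\kappa_t$. Each homogeneous part vanishes on $V$ for almost every $\psi\in[b/3,2b/3]$. Being polynomial in $\psi$, it does so for all $\psi$. By Lemma~\ref{lem:none}, $g(y)=c_1\,a\cdot y$ for a constant $c_1$. Then
\[
\E[gS]=c_1\int a\cdot A\theta\,d\mu=c_1\,v\cdot\int\theta\,d\mu=0,
\]
which proves the claim.

Given $\rho$, choose $\omega$ so that the norm in \eqref{eq:hell} is at most $1/\rho$, and put $\varepsilon=\rho/(2\sqrt k)$. Draw the parameters of the $k$ rows independently from $\mu$, or from $\mu_\varepsilon$. Squared Hellinger distance is subadditive over products. So the two resulting laws of $\Y$ are at total variation distance at most $1/4+o(1)$. Under one of them, any given estimator misses the corresponding space, $V$ or $V_\varepsilon$, by at least $\varepsilon/2$ with probability at least $3/8-o(1)$.

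Under both laws, A1) and A2) hold with probability tending to one, and both spaces are within $\rho k^{-1/2}$ of $V$. For large $k$, some fixed parameter in the supremum therefore has this error probability at least $1/3$. Its risk is at least $\varepsilon/6=\rho/(12\sqrt k)$. \qed

\end{document}
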